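# Ego-Splitting through Triangles: a Short Proof of the Reconstruction Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the theorem of Epasto, Lattanzi and Paes Leme that ego-splitting with connected components reconstructs random overlapping clusters. The proof starts from the observation that this algorithm groups together the edges linked by chains of triangles. One union bound then shows that clusters are unlikely to break apart, and a second shows that few of them merge. No concentration inequality or connectivity threshold is needed. We obtain the full theorem with explicit constants and without its lower bound on the edge probability.

## KEYWORDS

Overlapping clustering; ego-nets; triangle connectivity; random graphs.

## 1 INTRODUCTION

Communities in a network often overlap, yet they can be easy to tell apart inside the neighborhood of a single node. The *ego-splitting* framework of Epasto, Lattanzi and Paes Leme [3] exploits this. It replaces each node by one *persona* for each group among its neighbors, and then partitions the personas.

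The main theorem of [3] concerns the version in which both steps use connected components. The input is a union of $k$ Erdős–Rényi graphs of density $p$, each placed on a random set that contains each of $n$ nodes with probability $q$. Assuming $kq\ge1$ and $p\ge c'\log(npq/2)/(npq/2)$, their Theorem 5.1 says that the expected Jaccard similarity between the planted and the returned clusters is at least

$$1-nk\exp(-\Omega(np^2q))-O(n^3k^2p^2q^6).$$

The argument in [3] uses Chernoff bounds to control the sizes of the clusters and of the neighborhoods inside them. Conditioning on these sizes, it applies a quantitative connectivity threshold to both kinds of sets. The proofs of the two lemmas involved (5.4 and 5.5 there) are omitted. It then follows the personas of each cluster through the algorithm and estimates the conditional expectation of the number of edges that cause a merge.

A small example suggests a shorter route. Take the graph formed by the triangles $abc$, $bcd$ and $def$. Only $d$ is split, and the output is $\{a,b,c,d\}$ and $\{d,e,f\}$. The triangles sharing a side stay together, while the one attached at a single node comes off. This describes the algorithm on every graph, so the analysis can ignore personas.

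**Our Contribution.** We give a complete proof of the theorem. We keep from [3] the division of errors into splits and merges, and the idea of bounding merges by counting triples of nodes. The simplifications are the following.

- *Triangles replace personas.* After Lemma 4.1, the whole argument takes place in the input graph.
- *One geometric series replaces the concentration and threshold arguments.* A single count shows that each neighborhood is connected and reaches the rest of its cluster. The bound holds for every neighborhood size, so we can average it exactly. No size has to be controlled, the clusters need no separate estimate, and the hypothesis on $p$ disappears.
- *The last step is linearity of expectation*, applied to an inequality that holds for every outcome.

## 2 RELATED WORK

The closest work is [3], and we know of no other proof of its reconstruction theorem. Connected components of ego-nets were used earlier for community detection by Rees and Gallagher [10].

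Communities formed by chains of triangles are the case of 3-cliques in the clique percolation method of Palla et al. [9], which Bollobás and Riordan [1] analyzed on random graphs. They also underlie the truss communities of Huang et al. [7]. Lemma 4.1 identifies ego-splitting by connected components with this older notion, except that an edge in no triangle is also reported as a cluster.

In graph theory, Chartrand and Pippert [2] studied *locally connected* graphs, those whose ego-nets are all connected. Erdős, Palmer and Robinson [4] studied this property in random graphs. It is well known that in a connected, locally connected graph any two edges are linked by a chain of triangles (see, e.g., [6]), and we reprove this within Lemma 5.4. The count of empty cuts in Lemma 5.3 adapts the textbook approach to the connectivity theorem of Erdős and Rényi [5].

Finally, the model is also known as a thinned random intersection graph. Karjalainen, van Leeuwaarden and Leskelä [8] describe it by the same independent coins that we use, and compute its densities of paths and triangles by a count like the one in Lemma 5.5. Our proof invokes none of these results.

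## 3 CLUSTER DETECTION PROBLEM

An algorithm is given a graph $G=(V,E)$ generated from a hidden family $\mathcal S$ of subsets of $V$, and returns a family $\mathcal S'$. As in [3], we score it by the Jaccard similarity

$$J(\mathcal S,\mathcal S')=\frac{|\mathcal S\cap\mathcal S'|}{|\mathcal S\cup\mathcal S'|}.$$

Thus a cluster earns credit only if it is recovered exactly. Both families are sets, so a repeated cluster counts once.

## 4 EGO-SPLITTING AND TRIANGLES

### 4.1 Graph Theory Notation

Graphs are simple and undirected, and $uv$ denotes the pair $\{u,v\}$. We write $N_u$ for the set of neighbors of $u$ in $G$. The *ego-net* of $u$ is the induced graph $G[N_u]$.

Consider the smallest equivalence relation on $E$ under which the three sides of any triangle are equivalent. We call its classes the *triangle classes* of $G$. The *node set* of a class is the set of endpoints of its edges.

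### 4.2 The Framework

With connected components in both phases, the algorithm of [3] is as follows.

- *Step 1:* Give each node $u$ one persona for each component of $G[N_u]$. An isolated node gets none.
- *Step 2:* Copy each edge $uv$ into the *persona graph* $G'$. The copy joins the persona of $u$ whose component contains $v$ to the persona of $v$ whose component contains $u$.
- *Step 3:* For each component of $G'$, put into $\mathcal S'$ the set of nodes that have a persona in it.

**Lemma 4.1.** *The output $\mathcal S'$ consists of the node sets of the triangle classes of $G$.*

*Proof.* Every persona lies on an edge of $G'$. So the components of $G'$ correspond to the classes of the equivalence relation on $E$ generated by the pairs of edges whose copies share a persona. These are the pairs $uv,uw$ with $v$ and $w$ joined by a path in $G[N_u]$. Breaking such a path into single edges shows that the same relation is generated by the pairs $uv,uw$ with $vw\in E$, that is, by pairs of sides of a triangle. □

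## 5 PROVABLE RECONSTRUCTION GUARANTEES

**Random Overlapping Clusters.** The model $\mathcal P(n,k,q,p)$ has node set $V=[n]$. For each $i\in[k]$, put each node into $C_i$ with probability $q$ and each pair of distinct nodes of $V$ into $F_i$ with probability $p$, all independently. Let $E_i$ consist of the pairs in $F_i$ with both ends in $C_i$, and set

$$G_i=(C_i,E_i),\qquad E=E_1\cup\dots\cup E_k,\qquad \mathcal S=\{C_1,\dots,C_k\}.$$

This is the model of [3], since the coins of pairs not contained in $C_i$ have no effect on $G$.

**Theorem 5.1.** *Let $\mathcal S$ and $G$ be drawn from $\mathcal P(n,k,q,p)$ with $kq\ge1$, and let $\mathcal S'$ be the output of ego-splitting with connected components. Then*

$$\mathbb E[J(\mathcal S,\mathcal S')]\ \ge\ 1-nk\,e^{-np^2q/12}-6\,n^3k^2p^2q^6 .$$

**Example 5.2.** Following [3], take $k=n$, $q=c\ln(n)/n$ and $p>0$ constant. If $cp^2\ge36$, the first error term is at most $1/n$ and the second is $O(\ln^6(n)/n)$. The expected similarity therefore tends to $1$, although a typical node belongs to about $c\ln n$ clusters.

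### 5.1 Proof of Main Theorem

We assume $n\ge2$. (For $n=1$ the claimed bound is at most $0$: either $k\ge2$ and $ke^{-1/12}>1$, or $k=q=1$ and $1-e^{-p^2/12}\le 6p^2$.)

We first deal with splits. For $i\in[k]$ and any $u\in V$, let

$$N_i(u)=\{v\in C_i\setminus\{u\}: uv\in F_i\}.$$

When $u\in C_i$, this is the neighborhood of $u$ in $G_i$. Call the pair $(i,u)$ *good* if

- **(a)** $N_i(u)$ has at least two nodes and induces a connected subgraph of $G_i$, and
- **(b)** every node of $C_i\setminus\{u\}$ has a $G_i$-neighbor in $N_i(u)$.

Let $D$ be the event that all $nk$ pairs are good.

**Lemma 5.3.** *The event $D$ fails with probability at most $\delta=nk\,e^{-np^2q/12}$.*

*Proof.* Fix $(i,u)$, and reveal $C_i$ and the pairs of $F_i$ that contain $u$. This determines $N=N_i(u)$. Put $d=|N|$ and $x=n(1-p/2)^d$. We claim that the conditional probability that $(i,u)$ is not good is at most $2x$. We may assume $x<1/2$, which forces $d\ge2$.

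If $(i,u)$ is not good, then some set $A\subseteq C_i\setminus\{u\}$ with $1\le|A|\le d/2$ has no $G_i$-edge to $N\setminus A$. Indeed, take a smallest component of $G_i[N]$ if (a) fails, and a single offending node if (b) fails.

There are at most $n^s$ candidates $A$ of size $s$. For each of them, at least $sd/2$ pairs lie between $A$ and $N\setminus A$, and none of these pairs has been revealed. Since $1-p\le(1-p/2)^2$, the conditional probability is at most

$$\sum_{s\ge1}n^s(1-p)^{sd/2}\ \le\ \sum_{s\ge1}x^s\ \le\ 2x,$$

as claimed.

Now $d$ is binomial with parameters $n-1$ and $pq$, so

$$\mathbb E[2x]=2n\,(1-p^2q/2)^{n-1}\le 2n\,e^{-np^2q/4}.$$

Summing over $(i,u)$, the event $D$ fails with probability at most $2n^2k\,e^{-np^2q/4}\le\delta^3$. Finally, $\min(1,\delta^3)\le\delta$. □

Next we deal with merges. Call an index $i$ *tangled* if there are distinct nodes $u,v,w$ and an index $j\ne i$ such that

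$$uv\in E_i,\qquad vw\in E,\qquad u,w\in C_j. \tag{1}$$

**Lemma 5.4.** *Suppose that $D$ holds. Then $|\mathcal S'|\le k$. Moreover, if $i$ is not tangled, then $C_i\in\mathcal S'$ and $C_i\ne C_j$ for all $j\ne i$.*

*Proof.* By (a), each $G_i$ is nonempty and has minimum degree at least two. By (b), any two of its nodes have a common neighbor in it, so it is connected.

Let $u\in C_i$. An edge $vw$ of $G_i$ inside $N_i(u)$ forms a triangle with $uv$ and $uw$. So by (a), all edges of $G_i$ at $u$ lie in one triangle class of $G$. Since $G_i$ is connected, all of $E_i$ lies in one class. The sets $E_i$ cover $E$, so there are at most $k$ classes, and Lemma 4.1 gives $|\mathcal S'|\le k$.

Now suppose that $i$ is not tangled. If the class containing $E_i$ had any further edge, some triangle $uvw$ of $G$ would have $uv\in E_i$ and $uw\notin E_i$. Then $uw\in E_j$ for some $j\ne i$, which gives (1). Hence $E_i$ is an entire class, and its node set $C_i$ belongs to $\mathcal S'$. Likewise, if $C_i=C_j$ for some $j\ne i$, any two-edge path $uvw$ in $G_i$ would give (1). □

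**Lemma 5.5.** *Each index $i$ is tangled with probability at most $3n^3k^2p^2q^6$.*

*Proof.* Fix $u,v,w,j$ as in (1), and an index $\ell$ for which we require $vw\in E_\ell$. The requirements are then

$$uv\in F_i,\quad vw\in F_\ell,\qquad u,v\in C_i,\quad v,w\in C_\ell,\quad u,w\in C_j.$$

The first two hold together with probability $p^2$, independently of the rest. The six memberships are distinct if $\ell\notin\{i,j\}$, and exactly five are distinct otherwise. Summing over all choices gives at most

$$n^3k\,p^2\,(kq^6+2q^5)\ \le\ 3n^3k^2p^2q^6,$$

where we used $kq\ge1$. □

*Proof of Theorem 5.1.* Let $B$ be the number of tangled indices. On $D$, Lemma 5.4 gives $|\mathcal S\cap\mathcal S'|\ge k-B$ and hence $|\mathcal S\cup\mathcal S'|\le 2k-(k-B)=k+B$. Thus on $D$ we have $J\ge (k-B)/(k+B)\ge1-2B/k$. Since $J\ge0$ always, every outcome satisfies

$$J(\mathcal S,\mathcal S')\ \ge\ 1-\mathbf 1[D\text{ fails}]-\frac{2B}{k}.$$

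Take expectations and apply Lemmas 5.3 and 5.5. □

**Remarks about the bound.** The theorem in [3] is stated with $p^2$ in the last term, but the count of bad edges there has a factor $p^3$. Our proof gives that rate too. Add to (1) the requirement $uw\in F_i\cup F_j$. Lemma 5.4 still holds: its first use of (1) has $uw\in E_j$, and in the second we may take $uvw$ to be a triangle of $G_i$, which exists by (a). The new requirement is independent of those in Lemma 5.5 and has probability at most $2p$. So the last term of Theorem 5.1 can be replaced by $12\,n^3k^2p^3q^6$.

## 6 CONCLUSIONS AND FUTURE WORK

With connected components, ego-splitting computes triangle classes, and its reconstruction guarantee follows from a count of empty cuts and a count of two-edge paths. The same description shows the weakness of this version of the algorithm: one stray triangle can merge two clusters. It would be interesting to find an equally short analysis for a local partitioning rule that tolerates such triangles.

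## REFERENCES

[1] B. Bollobás and O. Riordan. Clique percolation. *Random Structures & Algorithms*, 2009. arXiv:0804.0867.

[2] G. Chartrand and R. E. Pippert. Locally connected graphs. *Časopis pro pěstování matematiky*, 99(2):158–163, 1974.

[3] A. Epasto, S. Lattanzi, and R. Paes Leme. Ego-splitting framework: from non-overlapping to overlapping clusters. In *KDD*, 2017.

[4] P. Erdős, E. M. Palmer, and R. W. Robinson. Local connectivity of a random graph. *Journal of Graph Theory*, 1983.

[5] P. Erdős and A. Rényi. On random graphs I. *Publicationes Mathematicae Debrecen*, 6:290–297, 1959.

[6] G. Fan, H.-J. Lai, R. Xu, C.-Q. Zhang, and C. Zhou. Nowhere-zero 3-flows in triangularly connected graphs. *Journal of Combinatorial Theory, Series B*, 2008.

[7] X. Huang, H. Cheng, L. Qin, W. Tian, and J. X. Yu. Querying k-truss community in large and dynamic graphs. In *SIGMOD*, pages 1311–1322, 2014.

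[8] J. Karjalainen, J. S. H. van Leeuwaarden, and L. Leskelä. Parameter estimators of sparse random intersection graphs with thinned communities. In *WAW*, pages 44–58, 2018. arXiv:1802.01171.

[9] G. Palla, I. Derényi, I. Farkas, and T. Vicsek. Uncovering the overlapping community structure of complex networks in nature and society. *Nature*, 435:814–818, 2005.

[10] B. S. Rees and K. B. Gallagher. Overlapping community detection by collective friendship group inference. In *ASONAM*, 2010.
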